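# Packing and Removing Crown Motifs in Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the standard scales used as ordinal motifs, only the crowns lack heredity. They are also exactly what prevents a finite concept lattice from being dismantlable. We ask whether crown motifs can be scarce and nevertheless hard to remove. We show that every finite formal context has either $k$ crown motifs on disjoint object sets or a set of $O(k\log k)$ objects whose deletion leaves a dismantlable concept lattice. The bound is optimal up to a constant factor. It extends the Erdős–Pósa theorem from cycles in graphs to $\beta$-cycles in arbitrary finite hypergraphs. If crowns with three objects are disregarded, no bound in terms of $k$ exists.

## 1 Introduction

A large concept lattice cannot be read as a whole, so one looks for parts with a known meaning. Hirth, Horn, Stumme and Hanika [8, 9] formalized such parts as *ordinal motifs*. In the local and full version, a motif is a set of objects on which the data has the extents of a prescribed scale. Four of the five standard families they use are hereditary. The crowns are not, and their experiments suggest that large crowns are rare. Crowns also matter structurally: a finite lattice can be taken apart by successively deleting doubly irreducible elements iff it contains no crown [11].

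We ask what scarcity of crowns implies. Suppose that a context has only a few disjoint crown motifs. Can all of its crown motifs be removed by deleting a few objects? For the hereditary families the corresponding question is immediate, since every large motif contains a small one. A crown never contains a smaller crown.

The closest results concern graphs. Erdős and Pósa [5] proved that a graph without $k$ disjoint cycles has $O(k\log k)$ vertices meeting all cycles. This answers our question when every attribute belongs to two objects. Kim and Kwon [12] obtained the bound $O(k^2\log k)$ for induced cycles of length at least four.

Crowns come from induced cycles of length at least six in the incidence graph of a context. For such cycles there is no bound in general graphs [12]. There are bounds if induced four-cycles are excluded [10], or if whole neighborhoods may be deleted [3]. For an incidence graph, the first condition means that two objects share at most one attribute. The second permits the deletion of entire attribute extents. As far as we know, no bound on the number of deleted objects was available for general contexts.

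We prove the optimal bound $O(k\log k)$ for all finite contexts. The crowns that generate a given extent form the holes of a graph. The difficulty is that a context carries many such graphs on overlapping vertex sets, and a hole of one may lie inside a clique of another. We assign a level to each of these graphs and find holes that essentially avoid a number of levels proportional to the cost of removing them.

## 2 Crown Motifs

We first fix the notation, then translate crowns into graphs and state the problem.

### 2.1 Formal Concept Analysis

We follow Ganter and Wille [7]. All contexts $\mathbb K=(G,M,I)$ are finite. The *extents* of $\mathbb K$ are the intersections of attribute extents $\{m\}'$, including $G$. The least extent containing $X\subseteq G$ is $X''$, and we say that $X$ *generates* it. The extents of the subcontext $\mathbb K[X,M]$ are the *traces* $A\cap X$ of the extents $A$ of $\mathbb K$. A map between the object sets of two contexts is a *full scale-measure* if the extents of the first are exactly the preimages of the extents of the second. We write $\log$ for $\log_2$.

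### 2.2 Cycles and Spans

For $n\ge3$, the crown scale $\mathbb C_n$ has objects and attributes $\mathbb Z_n$, and object $i$ has the attributes $i$ and $i+1$.

**Definition 2.1 (Crown).** A set $X$ of $n\ge3$ objects is a *crown* of $\mathbb K$ if there is a bijective full scale-measure from $\mathbb K[X,M]$ to $\mathbb C_n$. Its *span* is $X''$.

Thus $X$ has a cyclic order such that the traces on $X$ are exactly $\emptyset$, the singletons, the consecutive pairs and $X$. In particular, any three objects of a crown generate its span. Being a crown depends only on $\mathbb K[X,M]$. The surjective maps allowed in [8] give nothing new here, since one may keep one object from each fiber.

A *cycle* is a cyclic sequence of $n\ge3$ distinct objects on which every consecutive pair is a trace. If attribute extents suffice for these traces, it is a *$\beta$-cycle* of the hypergraph of attribute extents [6]. Every crown is a $\beta$-cycle, because its consecutive pairs are maximal proper traces. The next proposition is essentially known, cf. [2].

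**Proposition 2.2 (Cycles and Dismantlability).** *Every cycle contains a crown. A context has no crown iff its concept lattice is dismantlable.*

*Proof.* Take a cycle with inclusion-minimal object set $X$. Let $A\not\supseteq X$ be an extent with $|A\cap X|\ge2$. A maximal run of objects outside $A$, together with its two neighbors in $A$, is a cycle. By minimality it is all of $X$, so $A\cap X$ is a consecutive pair. Hence $X$ is a crown.

By Kelly and Rival [11], a finite lattice is dismantlable iff it has no elements $u_i,v_i$ ($i\in\mathbb Z_n$, $n\ge3$) whose only comparabilities are $u_i<v_i>u_{i+1}$. A crown $x_1,\dots,x_n$ gives such elements, namely $\{x_i\}''$ and $\{x_i,x_{i+1}\}''$.

Conversely, let $n\ge3$ be least such that there are extents with $u_i\subseteq v_j\iff j\in\{i-1,i\}$. Choose $x_i\in u_i\setminus v_{i+1}$. Suppose $x_i\in v_j$ with $i+2\le j\le i+n-2$, and take the least such $j$. Then $\{x_i\}'',u_{i+1},\dots,u_j$ and $v_i,\dots,v_j$ contradict the minimality of $n$. So $x_i\in v_j\iff j\in\{i-1,i\}$, and the $x_i$ form a cycle. ∎

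A *hole* of a graph is an induced cycle with at least four vertices. For an extent $T$, let $\Gamma_T$ be the graph on $T$ in which distinct $x,y$ are adjacent iff $\{x,y\}''\ne T$. An extent that does not contain $T$ meets $T$ in a clique of $\Gamma_T$.

**Proposition 2.3 (Crowns as Holes).** *The crowns with span $T$ and at least four objects are exactly the holes of $\Gamma_T$.*

*Proof.* In such a crown, a pair generates $T$ iff it is not consecutive. Conversely, let $X$ be a hole of $\Gamma_T$. It contains a nonadjacent pair, so $X''=T$. Every proper trace on $X$ is therefore a clique. A consecutive pair does not generate $T$, so it is itself a trace. Singletons and $\emptyset$ arise as intersections. ∎

### 2.3 The Removal Problem

Let $\nu(\mathbb K)$ be the largest number of pairwise disjoint crowns. Let $\tau(\mathbb K)$ be the least number of objects meeting all crowns. By Proposition 2.2, this is the least number of objects whose deletion makes the concept lattice dismantlable.

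**Problem 1 (Removing Crown Motifs).** Is $\tau(\mathbb K)$ bounded by a function of $\nu(\mathbb K)$? If so, how fast must this function grow?

Two constructions limit the possible answers.

**Proposition 2.4 (Lower Bounds).**

1. *There are contexts with $\nu\le k$ and $\tau=\Omega(k\log k)$.*
2. *For every $n\ge4$ there is a context whose crowns with more than three objects all have size $n$, intersect pairwise, and cannot be met by fewer than $(n+1)/2$ objects.*

*Proof.* (1) For a graph $(V,E)$, the crowns of $(V,E,\in)$ are its induced cycles, triangles included. There are graphs with at most $k$ disjoint cycles in which $\Omega(k\log k)$ vertices are needed to meet all cycles [5].

(2) The objects are the edges of the complete graph $K_{n+1}$. Order each of its $n+1$ stars cyclically. As attribute extents take the stars, their consecutive pairs, and all pairs of disjoint edges. The only extents with more than two objects are $G$ and the stars. The graph $\Gamma_G$ is complete, and the graph of a star is an $n$-cycle. By Proposition 2.3 the crowns in question are the stars. Any two intersect, and each object lies in exactly two. ∎

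**Remark 2.5 (Nested Crowns).** Take $n\ge4$ disjoint cyclically ordered blocks $T_i$ ($i\in\mathbb Z_n$) of $n$ objects each. As attribute extents take the consecutive pairs within blocks and the sets $T_i\cup T_{i+1}$. The crowns are the blocks and the sets with one object from each block. Here $\tau=2n-1$, and deleting any crown lowers $\tau$ by $n$. So one cannot solve Problem 1 by removing one crown at a time at logarithmic cost.

## 3 Cheap Holes in Graphs

In this section $\Gamma$ is a finite graph on $V$. We identify vertex sets with the subgraphs they induce. The set $N[B]$ consists of $B$ and all its neighbors, and $\alpha(U)$ is the independence number of $U$. A hole contains at most $2\alpha(U)+1$ vertices of $U$.

A *transversal* is a set meeting all holes, and $\tau(\Gamma)$ is the least size of one. The *cost* of $P\subseteq V$ is
$$c(P):=\max\{|P\cap S| : S\text{ an inclusion-minimal transversal}\}.$$
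The idea of measuring a cycle against all minimal solutions comes from the approximation of feedback vertex sets [1]. Cost is monotone and subadditive, and $c(P)\le|P|$. For every $X\subseteq V$, a transversal of $\Gamma-X$ together with $X$ contains a minimal transversal of $\Gamma$. Hence
$$\tau(\Gamma)\le\tau(\Gamma-X)+c(X).\tag{1}$$

We detect holes by a standard observation, cf. [12, Lemma 2.3].

**Lemma 3.1 (Detours).** *Let $q$ be an inner vertex of an induced path $P$. Let $B$ be connected and disjoint from $N[q]$. If $N[B]$ meets $P$ on both sides of $q$, then $P\cup B$ contains a hole.*

*Proof.* The two neighbors of $q$ on $P$ are joined in $P\cup B$ by a path whose inner vertices avoid $N[q]$. A shortest such path forms a hole with $q$. ∎

If all holes are expensive, then a path of moderate cost has another costly path between its ends, in the following sense.

**Lemma 3.2 (Forks).** *Let $L\ge9$ be an integer and let every hole have cost greater than $5L$. Let $P$ be an induced path with ends $p^-,p^+$ and $9\le c(P)\le L$. Put $N:=N[p^-]\cup N[p^+]$ and $P^\circ:=P\setminus N$. Then there are*

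- *a connected set $D\subseteq V\setminus N$ with $c(D)\le3L$ that contains an induced path of cost $L$,*
- *a neighbor $u^-\notin N[p^+]$ of $p^-$ and a neighbor $u^+\notin N[p^-]$ of $p^+$,*

*such that* (i) *$u^-,u^+\in P$ and $P^\circ\subseteq D$, or* (ii) *$u^-$ and $u^+$ are adjacent to all of $D$.*

*Proof.* Let $S$ be a minimal transversal with at least nine vertices on $P$. Let $z_1,z_2,z_3$ be the third, fifth and seventh of them, counted from $p^-$. They lie in $P^\circ$ and are pairwise nonadjacent. By minimality there are holes $Y_i$ with $Y_i\cap S=\{z_i\}$. Let $R_i$ be the component of $Y_i\setminus N$ containing $z_i$.

If $c(R_i)\ge L$, grow a path $Q$ in $R_i$ from $z_i$, one vertex at a time, until its cost is $L$. It is a proper part of $Y_i$ and hence induced. Then $D=Q\cup P^\circ$ satisfies (i).

Now let $c(R_i)<L$ for all $i$. The two neighbors of $R_i$ on $Y_i$ are distinct and nonadjacent, since $c(Y_i)>L+1$. Each is adjacent to $p^-$ or $p^+$. Neither $p^-$ nor $p^+$ is adjacent to both, as that would give a hole of cost at most $L+2$. So we can name them $u_i^-,u_i^+$ such that
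$$P_i:=p^-\,u_i^-\,R_i\,u_i^+\,p^+$$
is an induced path. The set $H:=P\cup P_1\cup P_2\cup P_3$ has cost at most $4L+3$. It is therefore hole-free, even after adding one vertex.

Let $B$ be the part of $P_1$ strictly between $z_1$ and $p^+$. Let $F$ be the path $Y_2\setminus(R_2\cup\{u_2^-,u_2^+\})$.

*Step 1: $F\subseteq N[B]$.* Both $u_1^+$ and $u_2^+$ have neighbors in the connected set $P^\circ\cup R_1\cup R_2$, which avoids $N[p^+]$. By Lemma 3.1 they are equal or adjacent, so $u_2^+\in N[B]$.

By Lemma 3.1 applied to $P$ and $z_1$, the part of $P_2$ from $p^-$ to $z_2$ meets $N[z_1]$. Let $w$ be its last vertex in $N[z_1]$. Then $w\notin\{p^-,z_2\}$, and $w\ne z_1$ since $z_1\notin Y_2$. Let $y\in B$ be the successor of $z_1$ on $P_1$. Consider the union of three paths: $P_2$ after $w$ up to $z_2$, then $P$ from $z_2$ to $p^+$, and $P_1$ after $y$. It is connected, avoids $N[z_1]$, and contains neighbors of $w$ and of $y$. By Lemma 3.1, $w$ and $y$ are equal or adjacent, so $w\in N[B]$.

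On the induced path $Y_2-z_2$, every $q\in F$ lies strictly between $w$ and $u_2^+$. The set $(Y_2-z_2)\cup B$ avoids $S$ and is thus hole-free. By Lemma 3.1, $B$ meets $N[q]$.

Symmetrically, $F\subseteq N[B^*]$, where $B^*$ is the part of $P_3$ strictly between $p^-$ and $z_3$.

*Step 2: no inner vertex $q$ of $F$ lies in $N$.* Since $q$ is not adjacent to $u_2^-$, we have $q\ne p^-$. Suppose $q$ is adjacent to $p^-$. The connected set $P^\circ\cup R_1\cup R_2\cup B$ avoids $N[p^-]$. It contains a neighbor of $u_2^-$ and, by Step 1, a neighbor of $q$. Lemma 3.1 for the path $q\,p^-u_2^-$ gives a hole in $H\cup\{q\}$, which is impossible. The case of $p^+$ is symmetric.

The inner vertices of $F$ have cost at least $c(Y_2)-(L+3)\ge L$, so they contain an induced path $Q$ of cost $L$. If $N[Q]$ meets $R_i$ for some $i\in\{1,3\}$, then $D=Q\cup R_i\cup P^\circ$ satisfies (i). Otherwise Step 1 shows that $D=Q$, $u^-=u_3^-$ and $u^+=u_1^+$ satisfy (ii). ∎

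Iterating this lemma yields a hole that is either very cheap or nearly avoids a correspondingly large prescribed set.

**Proposition 3.3 (Cheap Holes).** *For every integer $\theta\ge2$ there is a constant $C$ with the following property. Let $\Gamma$ have a hole, let $h\ge1$, and let $U_1\subseteq\dots\subseteq U_h\subseteq V$. Suppose that $\alpha(U_g)\le\theta^g$ for all $g$ and that $U_h$ is a transversal. Then there are a hole $X$ and $g\in\{1,\dots,h\}$ with*
$$c(X)+|X\cap U_g|\le Cg.$$

*Proof.* Put $U_0=\emptyset$, and $U_n=U_h$ for $n>h$. Define
$$\omega_n(W):=c(W)+|W\cap U_n|,\qquad \gamma(n):=\min(n,h)+1.$$
Each $\omega_n$ is monotone and subadditive, is at most $2$ on a single vertex, and satisfies $\omega_n\le\omega_{n+1}$. Set
$$m=2\theta^2+6,\quad L=8m+1,\quad \beta=3L+10,\quad \kappa=\beta+4,\quad C_0=L+2\kappa.$$
It suffices to find a hole $X$ and $n\ge0$ with $\omega_n(X)\le C_0\gamma(n)$. Indeed, the claim then holds with $C=2C_0+2\theta+1$ and $g=\min(n,h)$, or with $g=1$ if $n=0$. So assume for a contradiction that, for all $n\ge0$,
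$$\omega_n(W)\le C_0\gamma(n)\ \Longrightarrow\ W\text{ is hole-free}.\tag{2}$$
In particular, all holes have cost greater than $C_0>5L$.

*Step 1: a tree of paths.* We build an infinite $m$-ary tree. Each node $x$ has a *body* $D_x$ containing an induced path $Q_x$ of cost $L$. At the root, $D_x=Q_x$ is a subpath of some hole.

Given $x$, choose a minimal transversal meeting $Q_x$ in vertices $s_0,\dots,s_{8m}$, in this order, and put $q_a=s_{8a}$. For $1\le a\le m$, apply Lemma 3.2 to the subpath from $p^-=q_{a-1}$ to $p^+=q_a$. This gives the body $D_y$ and the path $Q_y$ of the $a$-th child $y$. We call $p^-,p^+$ the *gates* of $y$, and $u^-,u^+$ its left and right *anchors*. Let $H_y$ consist of the body, the gates and the anchors.

A set $W$ *places* a vertex $v$ in $y$ if it contains a path from $v$ to $p^-$ avoiding $N[p^+]$ and a path from $v$ to $p^+$ avoiding $N[p^-]$. The set $H_y$ places every vertex of $D_y$ in $y$. No set places a gate of $y$ in $y$. We need two properties.

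**(P1)** *Let $W$ and $W^*$ place $v$ and $v^*$ in different children of $x$, and let $Q_x\cup W\cup W^*$ be hole-free. Then $v$ and $v^*$ are distinct and nonadjacent.*

Let the children have numbers $a<b$. Take the path from $v$ to $q_{a-1}$ avoiding $N[q_a]$ and the path from $v^*$ to $q_b$ avoiding $N[q_{b-1}]$. The second also avoids $N[q_a]$: for $a<b-1$ this is Lemma 3.1 at $q_{b-1}$. By Lemma 3.1 at $q_a$, the union of the two paths is not connected.

**(P2)** *Let $y$ be a child of a node $x$ with gates $b^-,b^+$. Suppose that $W$ places $v$ in $y$, and that $W\cup\{b^-,b^+\}$ places neither $b^-$ nor $b^+$ in $y$. Then $W\cup H_x$ places $v$ in $x$.*

The gates of $y$ lie in $D_x$, so $b^-$ is outside their closed neighborhoods. If both paths from $v$ met $N[b^-]$, then $W\cup\{b^-\}$ would place $b^-$ in $y$. So one of them avoids $N[b^-]$. It ends in $D_x$ and can be continued in $H_x$ to $b^+$, still avoiding $N[b^-]$. The other direction is symmetric.

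*Step 2: good nodes.* The root, of depth $0$, is *good*. A node $y$ of depth $n\ge1$ is good if its parent $x$ is good and none of the following holds.

- (a) Some $W$ with $\omega_{n-1}(W)\le\kappa\gamma(n-1)$ places a gate of $x$ in $y$.
- (b) $Q_x$ avoids $U_h$, and $V\setminus U_h$ places a gate of $x$ in $y$.
- (c) $y$ is the first child of $x$ with left anchor in $U_h$, or the last child with right anchor in $U_h$.
- (d) Some $W$ with $\omega_{n-1}(W)\le\beta$ places a vertex of $U_n$ in $y$.

We claim that a good node $y$ of depth $n\ge1$ satisfies
$$D_y\cap U_n=\emptyset,\qquad\text{and hence}\qquad\omega_n(H_y)\le3L+8=\beta-2.\tag{3}$$
The subpath $P\subseteq Q_x$ that defines $y$ avoids $U_{n-1}$, by induction or because $U_0=\emptyset$. Suppose $D_y$ meets $U_n$. In case (i) of Lemma 3.2, let $W$ be $P$ together with a shortest path in $D_y$ from $P^\circ$ to $U_n$. Then $c(W)\le3L+4$ and $|W\cap U_{n-1}|\le1$. In case (ii), let $W$ consist of the gates, the anchors and one vertex of $D_y\cap U_n$. In both cases (d) holds, which proves (3).

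*Step 3: there are good nodes at every depth.* Let $a_n$ be their number at depth $n$. We use a counting argument in the manner of Rosenfeld [13]. By (P1), each of (a) and (b) excludes at most one child of a good node per gate. The required union is hole-free by (2) and (3) in the case of (a), and because it avoids $U_h$ in the case of (b). So (a)–(c) exclude at most six children.

For (d), put $\ell=\min(\lceil n/2\rceil,h)$ and $j=n-\ell$. Then $\gamma(j)\ge\ell$ and $\min(n,h)\le2\ell$. Fix a good node of depth $j$. Consider its descendants $y$ of depth $n$ that have a good parent and satisfy (d) but not (a). For each, choose a vertex $v_y\in U_n$ and a set $W$ as in (d).

Let $y_i$ be the ancestor of $y$ at depth $i$, with $y_n=y$. For $j<i\le n$ put
$$W_i:=W\cup\bigcup_{i\le r<n}H_{y_r}.$$
By (3) we have $\omega_{i-1}(W_i)\le\beta\ell$. Adding two gates gives at most $\kappa\ell\le\kappa\gamma(i-1)$. Since $y_i$ does not satisfy (a), downward induction with (P2) shows that $W_i$ places $v_y$ in $y_i$.

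Now take two such descendants whose last common ancestor has depth $i-1\ge j$. The path of this ancestor and the two sets $W_i$ together have $\omega_{i-1}\le L+2\beta\ell\le C_0\gamma(i-1)$. By (2) and (P1), their vertices $v_y$ are distinct and nonadjacent. So there are at most $\alpha(U_n)\le\theta^{2\ell}$ such descendants, and
$$a_n\ge(m-6)a_{n-1}-\theta^{2\ell}a_{n-\ell}.$$
If $a_i\ge\theta^2a_{i-1}$ for $1\le i<n$, the subtracted term is at most $\theta^2a_{n-1}$. As $m-6=2\theta^2$, induction gives $a_n\ge\theta^2a_{n-1}>0$.

*Step 4: the contradiction.* By König's lemma there is an infinite branch $x_0,x_1,\dots$ of good nodes. For $n\ge h$, let $A_n$ be the set of vertices of $U_h$ adjacent to a gate of $x_n$. Every $s\in U_h$ with a neighbor in $D_{x_n}$ belongs to $A_n$. Otherwise $H_{x_n}\cup\{s\}$ places $s$ in $x_n$, and (d) holds by (3). In particular $A_{n+1}\subseteq A_n$.

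Suppose the left anchor of $x_{n+1}$ lies in $U_h$. By (c), an earlier child of $x_n$, say the $a$-th, has a left anchor $s\in U_h$. This vertex is adjacent to $q_{a-1}$, so $s\in A_n$. It lies outside $N[q_a]$. By Lemma 3.1 and (2), it has no neighbor on $Q_{x_n}$ after $q_a$ either. Thus $s\notin A_{n+1}$. Right anchors are symmetric. The sets $A_n$ shrink only finitely often, so with (3) we get $H_{x_n}\cap U_h=\emptyset$ for all large $n$.

For these $n$, let $Z_n$ be the set of vertices that $V\setminus U_h$ places in $x_n$. By (b) and (P2), $Z_{n+1}\subseteq Z_n$. The gates of $x_{n+1}$ lie in $Z_n\setminus Z_{n+1}$. This infinite descent is impossible in a finite graph. ∎

## 4 Overlapping Spans

We return to contexts and study how the graphs $\Gamma_T$ interact. First, only a few of them matter.

**Lemma 4.1 (Few Spans).** *Let $t=\tau(\mathbb K)\ge1$. There is a set $\mathcal T$ of at most $t^3$ spans such that the crowns with span in $\mathcal T$ cannot be met by fewer than $t$ objects.*

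*Proof.* Take $\mathcal T$ inclusion-minimal with the latter property. For $T\in\mathcal T$, some set $S_T$ of at most $t-1$ objects meets all crowns with span in $\mathcal T\setminus\{T\}$. It misses a crown $X_T$ with span $T$.

Let $d(Y)$ be the number of $T\in\mathcal T$ with $Y\subseteq X_T$. Three objects of a crown determine its span, so $d(Y)\le1$ if $|Y|=3$. If $Y\subseteq X_T$, then $S_T\cap Y=\emptyset$ and
$$d(Y)\le1+\sum_{s\in S_T}d(Y\cup\{s\}).$$
Downward induction gives $d(Y)\le t^{3-|Y|}$ for $|Y|\le3$. Hence $|\mathcal T|=d(\emptyset)\le t^3$. ∎

Incomparable spans are controlled by an argument like the Moore bound for graphs of large girth.

**Lemma 4.2 (Ordering Spans).** *Let $\mathcal T$ be a set of $n\ge1$ spans in a context with no crown of size at most $2\log n+4$. Then $\mathcal T$ has an ordering $T_1,\dots,T_n$ such that each set*
$$J_i:=T_i\cap\bigcup\{T_j: j>i,\ T_j\not\subseteq T_i\}$$
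*has independence number at most $3$ in $\Gamma_{T_i}$.*

*Proof.* We show that every nonempty antichain $\mathcal A\subseteq\mathcal T$ has a member $T$ such that the objects it shares with other members have independence number at most $3$ in $\Gamma_T$. Applying this repeatedly to the maximal remaining members gives the ordering.

Suppose not. Then each $T\in\mathcal A$ has objects $x_1,\dots,x_4$, any two of which generate $T$, and there are members $T^i\ne T$ with $x_i\in T^i$. No member other than $T$ contains two of the $x_i$.

For distinct $A,T\in\mathcal A$, let $R_r(A,T)$ be the set of members reachable from $T$ in at most $r$ steps. Here a step joins two members that share an object outside $A$. Let $0\le r\le r_0:=\lfloor\log n\rfloor+1$.

*The four sets $R_r(T,T^i)$ are disjoint.* Otherwise there is a sequence of at most $2r+2$ objects from some $x_i$ to another $x_j$ such that its inner objects lie outside $T$ and consecutive objects lie in a common member other than $T$. Take a shortest one. It has at least three objects, all distinct, and no member other than $T$ contains two nonconsecutive ones. The extent $T$ closes it to a cycle. By Proposition 2.2 there is a crown of size at most $2r_0+2$, a contradiction.

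*We have $|R_r(A,T)|\ge2^r$.* This is clear for $r=0$. For $r\ge1$, at most one index $i$ has $x_i\in A$, and at most one has $A\in R_r(T,T^i)$. Let $i$ be one of two further indices. Consider at most $r-1$ steps from $T^i$ through objects outside $T$. None of these objects lies in $A$, since otherwise $A\in R_r(T,T^i)$. Prefixing the step through $x_i$ shows that $R_{r-1}(T,T^i)\subseteq R_r(A,T)$. The two subsets so obtained are disjoint, and induction applies.

For $r=r_0$ we get $|\mathcal A|>n$, a contradiction. ∎

Nested spans are controlled by levels.

**Lemma 4.3 (Levels).** *Let $\mathcal T$ be a set of $n\ge1$ spans in a context with no crown of size three. There is a map $\lambda:\mathcal T\to\{0,\dots,\lfloor\log n\rfloor\}$ such that, for all $T\in\mathcal T$ and integers $g\ge1$, the set*
$$V_g(T):=\bigcup\{E\in\mathcal T:E\subsetneq T,\ \lambda(E)>\lambda(T)-g\}$$
*has independence number at most $2^{17g}$ in $\Gamma_T$.*

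*Proof.* Among any three extents, one contains the intersection of the other two. Otherwise we could pick a cycle of three objects. It follows that every object set $Y$ has a subset of size at most two that generates $Y''$. Indeed, if a minimal generating subset contained three objects, the closures of their three pairs would violate the first statement.

Define
$$w(T):=\min_{A}\,\bigl|\{E\in\mathcal T:E\subseteq T,\ E\not\subseteq A\}\bigr|,\qquad\lambda(T):=\lfloor\log w(T)\rfloor,$$
where $A$ ranges over the extents properly contained in $T$. Such extents exist because $T$ is a span, and $1\le w(T)\le n$.

Fix $T$ and $g$. Let $A$ attain the minimum, and let $\Omega$ be the set counted. Among the members in the union defining $V_g(T)$, let $E_1,\dots,E_r$ be the maximal ones not contained in $A$. Then $w(E_i)>2^{-g}|\Omega|$, and $V_g(T)$ is covered by the $r+1$ cliques $A,E_1,\dots,E_r$. It suffices to show $r\le2^{4g+12}$. We may assume $r\ge2$.

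Put $F_i=\{E\in\Omega:E\subseteq E_i\}$. For $i\ne j$, apply the first statement to $A,E_i,E_j$. After possibly exchanging $i$ and $j$, the extents $A\cap E_i$ and $E_j\cap E_i$ are comparable. The larger is properly contained in $E_i$. So at least $w(E_i)$ members of $\mathcal T$ are contained in $E_i$ but in neither $A$ nor $E_j$. Hence
$$|F_i\mathbin\triangle F_j|\ge2^{-g}|\Omega|.$$

We finish with Dudley's sampling argument [4]. Draw $s=\lceil2^{g+1}\ln r\rceil$ members of $\Omega$ uniformly and independently. A given symmetric difference is missed with probability at most $r^{-2}$. Thus some sample has $r$ distinct intersections with $F_1,\dots,F_r$.

The intersection with $F_i$ consists of exactly those sample members that lie in the extent generated by its union. This extent is already generated by at most two sample members. Therefore $r\le1+s+\binom s2\le s^2$. Since $s\le2^{g+2}\ln r\le2^{g+3}r^{1/4}$, we obtain $r\le2^{4g+12}$. ∎

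## 5 Removing Crown Motifs

We can now solve Problem 1. The crowns we collect need not be disjoint, but they will be covered by logarithmically many disjoint families.

**Theorem 5.1 (Packing and Removing Crowns).** *There is an absolute constant $c_0$ such that every finite formal context satisfies*
$$\tau(\mathbb K)\le c_0\,\nu(\mathbb K)\log(\nu(\mathbb K)+1).$$
*The bound is optimal up to the value of $c_0$.*

*Proof.* Optimality is Proposition 2.4. Write $t=\tau(\mathbb K)$ and $\nu=\nu(\mathbb K)$. If $t\le1$, then $t\le\nu$. So let $t\ge2$ and $h=\lceil\log t\rceil$.

*Preparation.* Delete the objects of a maximal family of disjoint crowns of size at most $6h+4$. The remaining context $\mathbb K_0$ has no such crown, and
$$t\le(6h+4)\nu+\tau(\mathbb K_0).\tag{4}$$
Let $C$ be the constant of Proposition 3.3 for $\theta=2^{18}$. We show that $\tau(\mathbb K_0)\le4(C+7)h\nu$. We may assume that $\mathbb K_0$ has a crown. From now on, extents and spans refer to $\mathbb K_0$.

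Lemma 4.1 gives a set $\mathcal T$ of $n\le t^3\le2^{3h}$ spans. Take its ordering from Lemma 4.2 and its levels from Lemma 4.3. Fix a set $S$ of at most $2^h$ objects meeting all crowns of $\mathbb K_0$.

*Collecting crowns.* We process $T_1,\dots,T_n$ in turn and maintain a set $Z$ of discarded objects, initially empty. At the start of round $i$, let $\Gamma_i=\Gamma_{T_i}-Z$.

Starting from $\Gamma_i$, we repeatedly remove a hole until none is left. Each hole is chosen by Proposition 3.3 in the current graph, using the restrictions of
$$U_g=V_g(T_i)\quad(g<h),\qquad U_h=V_h(T_i)\cup S.$$
These sets are nested and satisfy $\alpha(U_g)\le2^{18g}$. By Proposition 2.3, $U_h$ is a transversal. So each chosen hole $X$ comes with an integer $1\le g(X)\le h$ such that
$$c(X)+|X\cap V_{g(X)}(T_i)|\le Cg(X),$$
where the cost is taken in the graph from which $X$ was chosen.

At the end of the round we add to $Z$

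- a minimum transversal of $\Gamma_i$, and
- the sets $X\cap V_{g(X)}(T_i)$ and $X\cap J_i$ for every hole $X$ chosen in this round.

By (1), the size of the transversal is at most the sum of the costs $c(X)$. By Lemma 4.2, $|X\cap J_i|\le7$. After the last round $Z$ meets every hole of every $\Gamma_{T_i}$, and hence every crown with span in $\mathcal T$. By the choice of $\mathcal T$,
$$\tau(\mathbb K_0)\le|Z|\le(C+7)\sum_Xg(X),\tag{5}$$
where the sum runs over all chosen crowns.

*Sorting the crowns into packings.* Give a crown $X$ from round $i$ the $g(X)$ labels
$$\lambda(T_i)-g(X)+1,\ \dots,\ \lambda(T_i).$$
We claim that two chosen crowns $X,Y$ with a common label are disjoint. This is clear if they come from the same round. Otherwise let them come from rounds $i<j$.

- If $T_j\not\subseteq T_i$, then $X\cap Y\subseteq X\cap J_i$.
- If $T_j\subsetneq T_i$, the common label gives $\lambda(T_j)>\lambda(T_i)-g(X)$. Then $X\cap Y\subseteq X\cap V_{g(X)}(T_i)$.

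In both cases $X\cap Y$ was discarded before round $j$. Since $Y$ avoids the objects discarded by then, $X\cap Y=\emptyset$.

Each label is thus used at most $\nu$ times. All labels lie in $\{1-h,\dots,3h\}$, so $\sum_Xg(X)\le4h\nu$. With (5) this gives the claimed bound on $\tau(\mathbb K_0)$.

By (4) we now have $t\le a\nu\log t$ for an absolute constant $a$. As $\log t\le2\sqrt t$, it follows that $t\le(2a\nu)^2$. Hence $t\le2a\nu\log(2a\nu)$, which proves the theorem. ∎

Every hypergraph is a context whose attribute extents are its edges. We call $\beta$-cycles *disjoint* if their cyclic vertex sequences share no vertex. They may share edges.

**Corollary 5.2 (Lattices and Hypergraphs).** *Let $k\ge2$.*

1. *Every finite context has $k$ disjoint crowns, or at most $c_0k\log k$ objects whose deletion makes its concept lattice dismantlable.*
2. *Every finite hypergraph has $k$ disjoint $\beta$-cycles, or at most $c_0k\log k$ vertices whose deletion from the vertex set and from all edges leaves no $\beta$-cycle.*

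*Proof.* Both statements follow from Theorem 5.1 and Proposition 2.2, since every crown is a $\beta$-cycle and every $\beta$-cycle contains a crown. ∎

## 6 Discussion and Conclusion

Crown motifs cannot be both scarce and hard to remove. A context with few disjoint crowns consists of a few exceptional objects and a part with a dismantlable concept lattice. The bound depends neither on the size of the context nor on the sizes of its crowns and extents. Up to a constant factor, the worst case already occurs for graphs. By passing to the dual context, the same holds with attributes in place of objects.

The smallest crown is essential. For holes in graphs one may ignore triangles and still obtain a bound [12]. By Proposition 2.4, no infinite family of crown scales that omits $\mathbb C_3$ admits one.

Three questions remain. First, our constant is very large, and the proof does not give an efficient algorithm, because costs refer to all minimal transversals. Second, we have not classified the infinite families of crown scales containing $\mathbb C_3$ that admit a bound. Third, we do not treat the variant in which cycles must be disjoint in both objects and attributes, and both may be deleted.
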